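# Consistent Bootstraps Undercover Near Every Non-Differentiable Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The audit value that Xue, Yurochkin and Sun (2020) use to measure individual unfairness is, like many optimal values, only directionally differentiable. Efron's bootstrap is inconsistent for such functionals, and the standard remedy is a consistent method such as the $m$-out-of-$n$ bootstrap. We prove that this remedy never restores uniform coverage of equal-tailed confidence intervals. For a regular, asymptotically Gaussian estimator and any functional with a nonzero Hadamard directional derivative, the equal-tailed interval of a consistent bootstrap is locally uniformly valid if and only if the derivative is linear. This holds in every dimension, at every confidence level, and without convexity. The proof rests on the equality case of the Gaussian isoperimetric inequality. For the fairness audit, we show that a nominal 5% test can have a false alarm rate arbitrarily close to 55%, and we give a valid replacement.

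## 1 Introduction

An auditor who accuses an ML model of unfairness needs to know how likely the accusation is to be a false alarm. Xue et al. (2020) posed this calibration problem for individual fairness (Dwork et al., 2012). They measured unfairness by the optimal value of a linear program. Since this value is not differentiable in the data distribution, they calibrated it with the $m$-out-of-$n$ bootstrap and the numerical bootstrap. The same route is taken for Wasserstein distances (Sommerfeld and Munk, 2018) and for many parameters in econometrics (Fang and Santos, 2019).

These methods are *consistent*: at a fixed data distribution, they recover the limit law of the statistic. The auditor needs more. An interval should be *honest*, meaning that its coverage holds uniformly over distributions that the data cannot tell apart. Consistent methods are known to be honest in some problems and dishonest in others, and the question has been studied problem by problem.

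In this paper, we answer it for all directionally differentiable functionals at once. Our main results are the following.

1. At *every* point of non-differentiability, the equal-tailed interval of *every* consistent bootstrap is dishonest, at *every* confidence level. Bias correction does not help (Theorem 3.1). Thus the repairs of Efron's bootstrap are honest only where no repair is needed.
2. At a nondegenerate kink of the value of a linear program, neither studentization nor any resample size $m\le n$ helps (Theorem 4.1). For such values, convexity is necessary as well as sufficient for honest lower bounds (Corollary 4.2).
3. The uniform Type I error guarantee stated by Xue et al. is false: the error can approach $\alpha+1/2$ (Theorem 4.3). We give an honest test, and an honest interval with the smallest possible deterministic limiting length (Theorem 4.4).

The first result has a geometric cause. Let $L$ be the Lipschitz constant of the directional derivative, with distances measured in standard errors. An honest interval must be at least as long as the normal interval with standard deviation $L$. By Gaussian isoperimetry, the limit law is less dispersed than that normal law, and strictly so unless the derivative is linear. A method that reproduces the limit law therefore gives an interval that is too short.

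### 1.1 Related work

The directional delta method is due to Shapiro (1991) and Dümbgen (1993). Fang and Santos (2019) proved that, with a Gaussian limit, Efron's bootstrap is consistent exactly when the derivative is linear. Consistent alternatives include the $m$-out-of-$n$ bootstrap (Dümbgen, 1993), subsampling (Politis et al., 1999), and estimation of the derivative (Fang and Santos, 2019; Hong and Li, 2018). The last two papers show that convexity is *sufficient* for size control on one side. Our main theorem is the counterpart, for these alternatives, of the Fang–Santos characterization.

Dümbgen already noted that consistency need not be locally uniform; see also Samworth (2003). The closest work is Andrews and Guggenberger (2010), who give a formula for the asymptotic size of subsampling and evaluate it in examples. Romano and Shaikh (2012) give sufficient conditions for uniform validity. Hirano and Porter (2012) rule out regular and quantile-unbiased estimators of non-differentiable functionals. That excludes one-sided coverage *equal* to the nominal level at all local parameters, but it allows conservative coverage. To our knowledge, no earlier result shows that undercoverage always occurs.

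Other methods fall outside our theorem. They include size-corrected critical values (Andrews and Guggenberger, 2009), test inversion for linear programs (Budanova and Mbakop, 2026), and empirical likelihood (Namkoong, 2026). Maity et al. (2021) avoid the non-differentiability by changing the audit value.

## 2 The auditor's problem

We recall the setting of Xue et al. The sample space has $K$ points, and the model incurs loss $l_k$ at point $k$. The cost $c_{kj}\in[0,\infty]$ is small when points $k$ and $j$ should be treated alike, and $c_{kk}=0$. For a distribution $f$ in the simplex $\Delta_K$ and a budget $\varepsilon\ge0$, the *audit value* is

$$
\psi(f)=\max\Big\{\sum_{k,j}\Pi_{kj}(l_j-l_k):\ \Pi\ge0,\ \Pi\mathbf 1=f,\ \sum_{k,j}c_{kj}\Pi_{kj}\le\varepsilon\Big\},\tag{1}
$$

where $\infty\cdot0=0$. The FaiTH statistic is $\psi(f_n)$, where $f_n$ is the empirical distribution of $n$ independent samples.

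**Proposition 2.1.** *For $\nu\ge0$, define $v(\nu)\in\mathbb R^K$ by*

$$
v(\nu)_k=\varepsilon\nu+\max_{j:\,c_{kj}<\infty}(l_j-l_k-\nu c_{kj}).
$$

*Let $\mathcal V$ consist of $v(0)$ and the vectors $v(\nu)$ for which $\nu>0$ is a breakpoint of some coordinate. Then $\psi(f)=\min_{v\in\mathcal V}v^\top f$. If all entries of $f$ are positive, at most two elements of $\mathcal V$ attain the minimum.*

Xue et al. describe the audit value as convex. It is concave, and the distinction matters for their test.

**Mathematical preliminaries.** Our main result concerns a general real functional $\psi$ on a subset of a Banach space, estimated by $\psi(\hat\theta_n)$. Let $G$ be a tight centered Gaussian element of that space, with support $S$. We assume:

- **(A1)** $\psi$ is Hadamard directionally differentiable at $\theta_\star$ tangentially to $S$. That is, there is a continuous, positively homogeneous $\phi:S\to\mathbb R$ such that $\{\psi(\theta_\star+t_nh_n)-\psi(\theta_\star)\}/t_n\to\phi(h)$ whenever $t_n\downarrow0$, $h_n\to h\in S$, and the quotient is defined.
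- **(A2)** There is a dense set $\mathcal T\subseteq S$ of local parameters, containing $0$. For each $h\in\mathcal T$, the model contains data distributions $P_{n,h}$, contiguous to $P_{n,0}$, whose parameters satisfy $\sqrt n(\theta_{n,h}-\theta_\star)\to h$. Also $\theta_{n,0}=\theta_\star$.
- **(A3)** The estimator is regular: $\sqrt n(\hat\theta_n-\theta_{n,h})\overset d\to G$ under each $P_{n,h}$.

For the audit, these hold at every interior $f_\star\in\Delta_K$. There $\mathcal T=S=\{h:\mathbf 1^\top h=0\}$ and $\theta_{n,h}=f_\star+h/\sqrt n$, and $G$ has the multinomial covariance.

Under $P_{n,h}$, the directional delta method gives

$$
R_n:=\sqrt n\{\psi(\hat\theta_n)-\psi(\theta_{n,h})\}\ \overset d\to\ R(h):=\phi(G+h)-\phi(h).\tag{2}
$$

Let $q_p$ be the $p$-quantile of $\phi(G)$. It is unique, because the support of $\phi(G)$ is an interval, namely the closure of $\phi(S)$. We write $\Phi$ for the standard normal distribution function, $z_p=\Phi^{-1}(p)$, and $z=z_{1-\alpha/2}$.

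**Definition 2.2.** A *consistent bootstrap* is any data-dependent distribution that converges weakly to the law of $\phi(G)$, in $P_{n,0}$-probability. With $c_p^*$ its $p$-quantile, its *equal-tailed interval* is

$$
\mathrm{CI}=\Big[\psi(\hat\theta_n)-\frac{c^*_{1-\alpha/2}}{\sqrt n},\ \ \psi(\hat\theta_n)-\frac{c^*_{\alpha/2}}{\sqrt n}\Big].\tag{3}
$$

**Definition 2.3.** The *local coverage* of a sequence of intervals $I_n$ is

$$
\inf_{h\in\mathcal T}\ \liminf_{n\to\infty}P_{n,h}\big(\psi(\theta_{n,h})\in I_n\big).
$$

The intervals are *honest at $\theta_\star$* if their local coverage is at least their nominal level.

This is a weak requirement. Uniform validity over any model containing the $P_{n,h}$ implies it.

## 3 Asymptotic coverage of consistent bootstraps

We state the main theorem, describe its two ingredients, and sketch the proof. Complete proofs are in the Supplementary Materials.

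### 3.1 Asymptotic coverage

Let $\mathbb H\subseteq S$ be the Cameron–Martin space of $G$, with norm $|\cdot|$. In finite dimensions, $|h|^2=h^\top\Sigma^+h$, where $\Sigma$ is the covariance of $G$. Set

$$
L=\sup_{x\ne y\in\mathbb H}\frac{|\phi(x)-\phi(y)|}{|x-y|}\in[0,\infty].
$$

**Theorem 3.1 (Honesty is equivalent to differentiability).** *Assume A1–A3 and $\phi\not\equiv0$. Fix any consistent bootstrap and any $\alpha\in(0,1)$. The following are equivalent.*

1. *$\phi$ is linear.*
2. *The interval (3) is honest at $\theta_\star$.*
3. *For some statistic $\beta_n$ that converges in $P_{n,0}$-probability to a constant, the shifted interval $\mathrm{CI}+\beta_n/\sqrt n$ is honest at $\theta_\star$.*
4. *For some $0<a<\frac12<b<1$, the upper bound $\psi(\hat\theta_n)-c_a^*/\sqrt n$ has local coverage at least $1-a$, and the lower bound $\psi(\hat\theta_n)-c_b^*/\sqrt n$ has local coverage at least $b$.*

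*If $\phi$ is not linear, the intervals in statements 2 and 3 have local coverage at most*

$$
2\Phi\Big(\frac{q_{1-\alpha/2}-q_{\alpha/2}}{2L}\Big)-1\ <\ 1-\alpha.\tag{4}
$$

Statement 1 is also the Fang–Santos condition for consistency of Efron's bootstrap. The theorem uses nothing about the bootstrap except its consistency, so it applies equally to data-driven choices of tuning parameters.

### 3.2 Interval length and Gaussian isoperimetry

In this subsection, $\phi:S\to\mathbb R$ is continuous, positively homogeneous and not identically zero. In particular, $L>0$.

The first ingredient adapts the classical minimax bound for fixed-length intervals for a normal mean (Wolfowitz, 1950).

**Lemma 3.2 (Length of honest intervals).** *For all real $r_0\le r_1$,*

$$
\inf_{h\in\mathbb H}P\big(r_0\le R(h)\le r_1\big)\le2\Phi\Big(\frac{r_1-r_0}{2L}\Big)-1.
$$

The second ingredient bounds the dispersion of the limit law.

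**Theorem 3.3 (Dispersion of the limit law).** *If $L<\infty$ and $0<a<\frac12<b<1$, then*

$$
q_b-q_a\le L(z_b-z_a),
$$

*with equality if and only if $\phi$ is linear.*

The inequality is a standard consequence of Gaussian isoperimetry (Sudakov and Tsirelson, 1974; Borell, 1975). What we need is that equality for a *single* pair $(a,b)$ forces linearity everywhere. In finite dimensions, the extremal sets for isoperimetry are half-spaces (Carlen and Kerce, 2001). To cover infinite dimensions, we use the following dimension-free form of that fact.

**Theorem 3.4 (Barchiesi and Julin, 2017, Theorem 1).** *There is an absolute constant $c>0$ with the following property. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$, $k\ge2$, and let $B_r$ be the open ball of radius $r>0$ about the origin. If $\gamma(E)=\Phi(s)$, then*

$$
\gamma(E+B_r)-\Phi(s+r)\ge c\,r\,e^{s^2-(|s|+r+4)^2/2}\min_{|\omega|=1}\gamma\big(E\,\triangle\,\{x:\langle x,\omega\rangle<s\}\big)^2.
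$$

### 3.3 Proof sketch of Theorem 3.1

By contiguity, $c_p^*\to q_p$ in probability under every $P_{n,h}$. So the bootstrap uses the same limiting critical values at all local parameters. By Lemma 3.2, honesty requires $q_{1-\alpha/2}-q_{\alpha/2}\ge2zL$. Isoperimetry gives the reverse inequality, so equality holds.

The sublevel sets of $\phi$ between these two quantiles are then parallel half-spaces, and $\phi$ is linear on a slab around the origin. Homogeneity extends linearity to the whole space.

## 4 Calibrating the test of fairness

We return to multinomial data. A function $\psi$ on $\Delta_K$ has a *simple kink* at an interior point $f_\star$ if, near $f_\star$,

$$
\psi(f)=\min(v_1^\top f,\,v_2^\top f),\qquad v_1\ne v_2,\qquad v_1^\top f_\star=v_2^\top f_\star.
$$

By Proposition 2.1, every interior point of non-differentiability of (1) is a simple kink. Write $G_i=v_i^\top G$ and $\sigma_i^2=\operatorname{Var}G_i$. Then $\phi(G)=\min(G_1,G_2)$ and $L=\max(\sigma_1,\sigma_2)$. The kink is *nondegenerate* if $(G_1,G_2)$ has nonsingular covariance.

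The estimated standard deviation of a piece $v$ is

$$
s_n(v)=\Big\{\sum_kf_{n,k}v_k^2-(v^\top f_n)^2\Big\}^{1/2}.
$$

### 4.1 Bootstrapping at a kink

One may try to escape Theorem 3.1 by using one side only, by symmetrizing, by studentizing, or by taking $m$ proportional to $n$. The next theorem treats all four.

**Theorem 4.1.** *Suppose $\psi$ has a simple kink at $f_\star$.*

**(a)** *Let $\alpha<\frac12$. For any consistent bootstrap, the lower bound $\psi(f_n)-c^*_{1-\alpha}/\sqrt n$ is not honest at $f_\star$. If $\sigma_1,\sigma_2>0$, its local coverage equals $\min_iP(G_i\le q_{1-\alpha})$, which is at least $\frac12-\alpha$.*

**(b)** *Let $\bar c^*$ be the $(1-\alpha)$-quantile of the absolute value under a consistent bootstrap. The symmetric interval $\psi(f_n)\pm\bar c^*/\sqrt n$ is honest at $f_\star$ if and only if $\sigma_1=\sigma_2$.*

**(c)** *Suppose the kink is nondegenerate, and let $\hat v$ be the piece active at $f_n$. The equal-tailed interval based on any consistent estimate of the limit law of $R_n/s_n(\hat v)$ is not honest at $f_\star$.*

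**(d)** *Suppose the kink is nondegenerate. For every sequence $m\to\infty$ with $m\le n$, including $m=n$, the interval (3) computed by the $m$-out-of-$n$ bootstrap is not honest at $f_\star$.*

Part (a) gives a converse to the convexity condition of Fang and Santos (2019) and Hong and Li (2018).

**Corollary 4.2.** *Let $\psi$ be continuous and piecewise linear on $\Delta_K$, with finitely many pieces, none of them constant. Let $\alpha<\frac12$, and take a bootstrap that is consistent at every interior point. Its lower bound is honest at every interior point if and only if $\psi$ is convex.*

Xue et al. test $H_0:\psi(f)\le\delta$ by rejecting when the lower bound exceeds $\delta$. Their theorem on the asymptotic validity of this test asserts that its Type I error, maximized over the null, is asymptotically at most $\alpha$. The proof uses pointwise consistency inside that maximum, and the assertion fails.

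**Theorem 4.3 (False alarm rate of the audit).** *Let $\alpha<\frac12$ and $\pi<\alpha+\frac12$. There are an audit problem with $K=4$, a threshold $\delta>0$, and distributions $f^{(n)}$ with the following properties. They satisfy $\psi(f^{(n)})=\delta$ and converge to an interior point. For every bootstrap consistent at that point, the rejection probability under $f^{(n)}$ has a limit greater than $\pi$.*

By Theorem 4.1(a), $\alpha+\frac12$ is the sharp constant for local sequences at kinks with positive variances.

### 4.2 Honest inference for the audit value

The audit can be calibrated without resampling. Take $\eta_n\to0$ with $\sqrt n\,\eta_n\to\infty$. As in moment selection (Andrews and Soares, 2010), retain the nearly active pieces, and put

$$
\hat\sigma_n=\max\{s_n(v):\ v\in\mathcal V,\ v^\top f_n\le\psi(f_n)+\eta_n\}.
$$

**Theorem 4.4.** *Let $\psi$ be the audit value (1), let $\alpha<\frac12$, and let $\mathcal F$ be a compact subset of the interior of $\Delta_K$. Each of the intervals*

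$$
I_n=\Big[\psi(f_n)-\frac{z\hat\sigma_n}{\sqrt n},\ \psi(f_n)+\frac{z\hat\sigma_n}{\sqrt n}\Big]
\quad\text{and}\quad
I_n=\Big[\psi(f_n)-\frac{z_{1-\alpha}\hat\sigma_n}{\sqrt n},\ \infty\Big)
$$

*satisfies $\liminf_n\inf_{f\in\mathcal F}P_f(\psi(f)\in I_n)\ge1-\alpha$.*

*At each interior $f_\star$, the length of the two-sided interval, times $\sqrt n$, converges in probability to $2zL$. Conversely, take any interval, however centered, that is honest at $f_\star$ and whose length times $\sqrt n$ converges in probability to a constant $w$. Then $w\ge2zL$.*

Rejecting when $\delta$ lies below the one-sided interval gives a test with asymptotic size at most $\alpha$ over $\mathcal F$.

## 5 Numerical examples

The table gives the limiting coverage of the nominal 95% interval (3). The values come from closed-form expressions and hold for every consistent bootstrap. In the last three rows, the means are estimated independently with equal variances, and the gaps between their local parameters tend to infinity, so that $R(h)$ becomes normal.

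| Functional | Limiting coverage | Value |
|---|---|---|
| Two-point audit $\min(f_1,\varepsilon)$, at $f_1=\varepsilon-t/\sqrt n$, any $t>0$ | $(1-\alpha)/2$ | 47.5% |
| Minimum of 2 means | $(1-\alpha/2)^{1/2}-(\alpha/2)^{1/2}$ | 82.9% |
| Minimum of 10 means | $(1-\alpha/2)^{1/10}-(\alpha/2)^{1/10}$ | 30.6% |
| Median of 3 means | $1-2p$, where $3p^2-2p^3=\alpha/2$ and $0<p<1$ | 81.1% |

The median is neither convex nor concave, and its limit law is symmetric. Its undercoverage comes entirely from the loss of dispersion in Theorem 3.3.

## 6 Summary and discussion

For directionally differentiable functionals, a consistent bootstrap gives an honest equal-tailed interval exactly when the derivative is linear. At other points, an honest interval of the form (3) must use critical values that are inconsistent for the limit law. For the fairness audit, a normal interval with the larger of two standard errors is enough.

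The results have three limits. The gap in (4) depends on the functional and can be small. Studentization and $m$ proportional to $n$ are treated only at nondegenerate simple kinks. Finally, Theorem 4.4 is uniform only when the cell probabilities are bounded away from zero.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Andrews, D. W. K. and Guggenberger, P. (2009). Hybrid and size-corrected subsampling methods. *Econometrica* 77.

Andrews, D. W. K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. *Econometric Theory* 26.

Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica* 78.

Barchiesi, M. and Julin, V. (2017). Robustness of the Gaussian concentration inequality and the Brunn–Minkowski inequality. *Calc. Var. PDE* 56. arXiv:1608.07990.

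Bogachev, V. I. (1998). *Gaussian Measures*. AMS.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Budanova, S. and Mbakop, E. (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

Carlen, E. A. and Kerce, C. (2001). On the cases of equality in Bobkov's inequality and Gaussian rearrangement. *Calc. Var. PDE* 13.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95.

Dwork, C., Hardt, M., Pitassi, T., Reingold, O. and Zemel, R. (2012). Fairness through awareness. *ITCS*.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Hong, H. and Li, J. (2018). The numerical delta method. *J. Econometrics* 206.

Maity, S., Xue, S., Yurochkin, M. and Sun, Y. (2021). Statistical inference for individual fairness. *ICLR*.

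Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Politis, D. N., Romano, J. P. and Wolf, M. (1999). *Subsampling*. Springer.

Roberts, C. (1966). A correlation model useful in the study of twins. *J. Amer. Statist. Assoc.* 61.

Romano, J. P. and Shaikh, A. M. (2012). On the uniform asymptotic validity of subsampling and the bootstrap. *Ann. Statist.* 40.

Samworth, R. (2003). A note on methods of restoring consistency to the bootstrap. *Biometrika* 90.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B* 80.

Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI* 41.

Wolfowitz, J. (1950). Minimax estimates of the mean of a normal distribution with known variance. *Ann. Math. Statist.* 21.

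Xue, S., Yurochkin, M. and Sun, Y. (2020). Auditing ML models for individual bias and unfairness. *AISTATS*. arXiv:2003.05048.

---

# Supplementary Materials

## A Proofs

### A.1 Proof of the proposition in Section 2

*Proof of Proposition 2.1.* The program (1) is feasible, by taking $\Pi=\operatorname{diag}(f)$, and it is bounded. Dualizing the budget constraint gives $\psi(f)=\min_{\nu\ge0}v(\nu)^\top f$.

Each coordinate of $v(\nu)$ is convex and piecewise affine. Since $c_{kk}=0$, its final slope is $\varepsilon\ge0$. So the minimum is attained at $0$ or at a breakpoint.

If all $f_k>0$, the slope of $\nu\mapsto v(\nu)^\top f$ strictly increases at every breakpoint. The interval of minimizers therefore has no breakpoint in its interior. $\square$

### A.2 Proofs of the results in Section 3

We use the following standard facts (Bogachev, 1998). The support $S$ is a closed linear subspace, and $\mathbb H$ is a separable Hilbert space that is dense in $S$. For an orthonormal basis $(e_i)$ of $\mathbb H$, we may write $G=\sum_i\xi_ie_i$. Here the $\xi_i$ are independent standard normals, and the series converges almost surely in norm. For $u\in\mathbb H$, put $W_u=\sum_i\langle u,e_i\rangle\xi_i$. The Cameron–Martin formula says that the law of $G+u$ has density $\exp(W_u-|u|^2/2)$ with respect to the law of $G$.

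*Proof of Lemma 3.2.* Fix $0<L'<L$, $w'>r_1-r_0$ and an integer $J\ge2$. Put $T=(J-1)w'/L'$. By the definition of $L$ and homogeneity, there are $x\in\mathbb H$ and a unit vector $e\in\mathbb H$ with

$$
\phi(x+Te)-\phi(x)\ge L'T=(J-1)w'.
$$

By continuity, there are $0=t_1<\dots<t_J\le T$ such that $h_j=x+t_je$ satisfies $\phi(h_j)=\phi(x)+(j-1)w'$. The sets

$$
E_j=\{y\in S:\ r_0\le\phi(y)-\phi(h_j)\le r_1\}
$$

are then disjoint. Let $N$ be standard normal. The Cameron–Martin formula, applied relative to the law of $G+x$, gives

$$
\begin{aligned}
\sum_{j=1}^JP(G+h_j\in E_j)&\le\mathbb E\max_je^{t_jN-t_j^2/2}=\int\max_j\Phi'(s-t_j)\,ds\\
&=1+\sum_{j<J}\Big\{2\Phi\Big(\frac{t_{j+1}-t_j}2\Big)-1\Big\}\\
&\le1+(J-1)\Big\{2\Phi\Big(\frac{w'}{2L'}\Big)-1\Big\}.
\end{aligned}\tag{5}
$$

The last step uses the concavity of $\Phi$ on $[0,\infty)$. Divide by $J$, and let $J\to\infty$, $w'\downarrow r_1-r_0$ and $L'\uparrow L$. $\square$

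*Proof of Theorem 3.3.* Rescale so that $L=1$. If $\phi$ is linear, then $\phi(G)$ is standard normal and equality holds.

In general, put

$$
Y=\phi(G),\qquad \phi_k(x)=\phi\Big(\sum_{i\le k}x_ie_i\Big),\qquad Y_k=\phi_k(\xi_1,\dots,\xi_k).
$$

If $\mathbb H$ is finite-dimensional, take $e_i=0$ for $i>\dim\mathbb H$. Each $\phi_k$ is 1-Lipschitz on $\mathbb R^k$, and $Y_k\to Y$ almost surely.

*Step 1: the inequality.* For $r>0$, Gaussian isoperimetry gives

$$
P(Y_k\le y+r)\ge\Phi\big(\Phi^{-1}(P(Y_k\le y))+r\big).
$$

This passes to $Y$ when $y$ and $y+r$ are continuity points of its distribution function, and then to all $y$ by right continuity. Hence $s\mapsto q_{\Phi(s)}$ is 1-Lipschitz, which proves the inequality. This step does not use homogeneity.

Now suppose that equality holds. Then $q_{\Phi(s)}=\mu+s$ on $[z_a,z_b]$ for some constant $\mu$. Therefore

$$
P(Y\le\mu+s)=\Phi(s)\qquad\text{for } z_a<s<z_b.\tag{6}
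$$

*Step 2: the sublevel sets are parallel half-spaces.* Fix $z_a<s<s+r<z_b$, and let $E_k=\{\phi_k\le\mu+s\}$. By (6), $\gamma(E_k)\to\Phi(s)$ and

$$
\gamma(E_k+B_r)\le P(Y_k\le\mu+s+r)\to\Phi(s+r).
$$

So the left side in Theorem 3.4 tends to zero. Since $Y$ has no atom at $\mu+s$, we obtain unit vectors $\omega_k\in\mathbb R^k\subset\ell^2$ with

$$
P\big(\{Y\le\mu+s\}\,\triangle\,\{\langle\omega_k,\xi\rangle\le s\}\big)\to0.
$$

For an event $A$, let $\mathsf b(A)=(\mathbb E[\xi_i\mathbf 1_A])_i$. Bessel's inequality gives

$$
\|\mathsf b(A)-\mathsf b(A')\|_{\ell^2}^2\le P(A\triangle A').
$$

Moreover, $\mathsf b(\{\langle\omega,\xi\rangle\le s\})=-\Phi'(s)\,\omega$ for every unit vector $\omega$. Thus $\omega_k$ converges in $\ell^2$ to $-\mathsf b(\{Y\le\mu+s\})/\Phi'(s)$. The coordinates of this limit with $e_i=0$ vanish. It therefore defines a unit vector $u_s\in\mathbb H$ with

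$$
\{Y\le\mu+s\}=\{W_{u_s}\le s\}\quad\text{almost surely}.
$$

These events increase with $s$. For distinct unit vectors $u,u'$, the event $\{W_u\le s,\ W_{u'}>s'\}$ has positive probability. Hence $u_s=u$ does not depend on $s$.

Let $\chi$ be the projection of $\mathbb R$ onto $[z_a,z_b]$, and let $g=\chi\circ(\phi-\mu)$, a continuous function on $S$. Taking all rational $s\in(z_a,z_b)$ gives

$$
g(G)=\chi(W_u)\quad\text{almost surely}.\tag{7}
$$

*Step 3: from almost everywhere to everywhere.* In infinite dimensions $\mathbb H$ is a null set, so we cannot yet evaluate (7) on it. Let $U=\{x\in S:z_a<g(x)<z_b\}$. This set is open in $S$, and it is nonempty by (7).

Fix $h\in\mathbb H$. Shifting by $h$ preserves null sets, so $g(G+h)=\chi(W_u+\langle u,h\rangle)$ almost surely. On $\{G\in U\}$, (7) gives $W_u=g(G)$. Hence

$$
g(x+h)=\chi\big(g(x)+\langle u,h\rangle\big)
$$

for almost every $x\in U$. Both sides are continuous in $x$, and $G$ has support $S$, so the identity holds for every $x\in U$.

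Choose $x\in U\cap\mathbb H$. We obtain a constant $c_0$ with $g(h)=\chi(c_0+\langle u,h\rangle)$ for all $h\in\mathbb H$. Apply this to the partial sums of $G$ and pass to the limit. This gives $g(G)=\chi(c_0+W_u)$ almost surely, so $c_0=0$ by (7).

*Step 4: homogeneity.* We have shown that $\phi(h)=\mu+\langle u,h\rangle$ whenever $h\in\mathbb H$ and $z_a<\langle u,h\rangle<z_b$. Since $z_a<0<z_b$ and $\phi(0)=0$, we get $\mu=0$. Every $h\in\mathbb H$ has a positive multiple in this slab, so $\phi(h)=\langle u,h\rangle$ on all of $\mathbb H$. By continuity and density, $\phi$ is linear on $S$. $\square$

*Proof of Theorem 3.1.* The quantiles of $\phi(G)$ are unique, so $c_p^*\to q_p$ in $P_{n,0}$-probability. By contiguity, the same holds under each $P_{n,h}$.

Suppose $r_{0,n}\to r_0$ and $r_{1,n}\to r_1$ in $P_{n,0}$-probability, where an endpoint may be infinite. By (2), contiguity and the portmanteau theorem, for $h\in\mathcal T$,

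$$
\limsup_nP_{n,h}(r_{0,n}\le R_n\le r_{1,n})\le P(r_0\le R(h)\le r_1).
$$

By continuity of $\phi$ and Fatou's lemma, the right side is upper semicontinuous in $h\in S$. Since $\mathcal T$ is dense,

$$
\inf_{h\in\mathcal T}\limsup_nP_{n,h}(r_{0,n}\le R_n\le r_{1,n})\le\inf_{h\in S}P(r_0\le R(h)\le r_1).\tag{8}
$$

*Statement 1 implies 2 and 4.* If $\phi$ is linear, then $R(h)=\phi(G)$ is a nondegenerate normal variable for every $h$. All coverage probabilities converge to their nominal values.

*Statement 2 implies 3.* Take $\beta_n=0$.

*Statement 3 implies 1.* The coverage event has the form in (8), with $r_1-r_0=q_{1-\alpha/2}-q_{\alpha/2}$. By Lemma 3.2, the local coverage is at most the left side of (4). This is zero if $L=\infty$. If $L<\infty$ and $\phi$ is not linear, it is less than $1-\alpha$ by Theorem 3.3. This also proves (4).

*Statement 4 implies 1.* By (8), for all $h\in S$,

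$$
P(R(h)\ge q_a)\ge1-a\qquad\text{and}\qquad P(R(h)\le q_b)\ge b.
$$

Take $x,y\in\mathbb H$ with $\phi(y)-\phi(x)>q_b-q_a$. The set $E=\{\phi\le\phi(x)+q_b\}$ is disjoint from $\{\phi\ge\phi(y)+q_a\}$. Thus $P(G+x\in E)\ge b$ and $P(G+y\in E)\le a$.

The Neyman–Pearson lemma gives $P(G+y\in E)\ge\Phi(z_b-|x-y|)$, so $|x-y|\ge z_b-z_a$. By homogeneity, any pair with $\phi(y)>\phi(x)$ can be rescaled so that $\phi(y)-\phi(x)$ exceeds $q_b-q_a$ by an arbitrarily small amount. It follows that

$$
L\le\frac{q_b-q_a}{z_b-z_a}.
$$

Theorem 3.3 now shows that $\phi$ is linear. $\square$

### A.3 Proofs of the results in Section 4

At a simple kink, $v_1-v_2$ is nonzero and orthogonal to $f_\star$. It is therefore not a constant vector, and $G_1-G_2$ has positive variance. Let $N_2$ be the standardized version of $G_1-G_2$. Regressing on $N_2$ gives

$$
G_i=\tau N_1+\kappa_iN_2,\qquad\kappa_1>\kappa_2,\quad\tau\ge0,\tag{9}
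$$

where $N_1,N_2$ are independent standard normals. At a nondegenerate kink, $\tau>0$. The possible limits in (2) are

$$
\min(G_i,\,G_j+t),\qquad\{i,j\}=\{1,2\},\quad t\ge0.
$$

**Lemma A.1.** *For $t\ge0$ and $r>0$,*

$$
P\big(|\min(G_i,G_j+t)|<r\big)\ge2\Phi(r/L)-1.
$$

*Proof.* The variable equals $\tau N_1+\zeta(N_2)$, where $\zeta(x)=\min(\kappa_ix,\kappa_jx+t)$. Let $\bar\kappa=\max(|\kappa_1|,|\kappa_2|)$. The function $\zeta$ is $\bar\kappa$-Lipschitz and vanishes at $0$, so $|\zeta(x)|\le\bar\kappa|x|$.

The function $y\mapsto P(|\tau N_1+y|<r)$ is even and nonincreasing in $|y|$ (Anderson, 1955). Conditioning on $N_2$, the probability is thus at least $P(|\tau N_1+\bar\kappa N_2|<r)$. Finally, $\tau^2+\bar\kappa^2=L^2$. $\square$

*Proof of Theorem 4.1.* Label the pieces so that $\sigma_1\ge\sigma_2$. Then $\sigma_1>0$, and $\kappa_1>0$ in (9).

*Part (a).* Letting $t\to\infty$ in (8) shows that the local coverage is at most $\min_iP(G_i\le q_{1-\alpha})$.

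Put $y=\sigma_1z_{1-\alpha}>0$. Then $P(\min(G_1,G_2)\ge y)\le\alpha$. Equality would require $G_2\ge y$ almost surely on $\{G_1\ge y\}$. That forces $G_2=\lambda G_1$ with $\lambda\ge1$, which contradicts $\sigma_2\le\sigma_1$ and $G_2\ne G_1$. Hence $q_{1-\alpha}<y$, and $P(G_1\le q_{1-\alpha})<1-\alpha$.

If $\sigma_2>0$, the limits have no atoms. Since $\min(G_i,G_j+t)\le G_i$, the upper bound on the local coverage is then attained. Also,

$$
P(G_i>q_{1-\alpha})\le P\big(\min(G_1,G_2)>q_{1-\alpha}\big)+P(G_j<G_i)=\alpha+\tfrac12.
$$

*Part (b).* By symmetry, $|\min(G_1,G_2)|$ and $|\max(G_1,G_2)|$ have the same law. Therefore

$$
P\big(|\min(G_1,G_2)|\le r\big)=\tfrac12P(|G_1|\le r)+\tfrac12P(|G_2|\le r).
$$

For equal variances, this identity goes back to Roberts (1966). If $\sigma_1>\sigma_2$, the limit of $\bar c^*$ is less than $z\sigma_1$, and the coverage falls below $1-\alpha$ as $t\to\infty$ with $i=1$. If $\sigma_1=\sigma_2$, the limit is $zL$, and Lemma A.1 gives honesty.

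For parts (c) and (d), replace $\psi$ by $-\psi$ and $v_i$ by $-v_i$. This reflects the limiting intervals and leaves the law of $(G_1,G_2)$ unchanged. Now $\phi(G)=\max(G_1,G_2)$. Choose $h$ with $(v_1-v_2)^\top h=T>0$, so that $R(h)=\max(G_1,G_2-T)$.

*Part (c).* Under $f_\star$, the studentized statistic converges to $G_1/\sigma_1$ on $\{N_2>0\}$ and to $G_2/\sigma_2$ on $\{N_2<0\}$. By (9), its distribution function $F$ has density

$$
\Phi'(x)\big\{1+\Phi(\kappa_1x/\tau)-\Phi(\kappa_2x/\tau)\big\}.
$$

Let $D=\Phi-F$. Its derivative is odd, and negative on $(0,\infty)$. Since $D$ vanishes at infinity, it is even, positive, and strictly decreasing in $|x|$.

Let $x_-<x_+$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $F$. Positivity of $D$ gives $x_->-z$ and $x_+>z$, so $|x_-|<x_+$. As $T\to\infty$, the limit of the studentized statistic under $P_{n,h}$ tends to $G_1/\sigma_1$. The limiting coverage therefore tends to

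$$
\Phi(x_+)-\Phi(x_-)=1-\alpha+D(x_+)-D(x_-)<1-\alpha.
$$

*Part (d).* It suffices to show undercoverage along a subsequence, so assume $\sqrt{m/n}\to\lambda\in[0,1]$. If $\lambda=0$, the bootstrap is consistent (Dümbgen, 1993), and Theorem 3.1 applies. Suppose $\lambda>0$, and rescale so that $\sigma_1=1$.

*Step 1: the limiting critical values.* Let $G'$ be an independent copy of $G$. If $\sqrt m(f_n-f_\star)\to x$, the multinomial central limit theorem shows that the bootstrap law converges to that of $\phi(G'+x)-\phi(x)$. With $t=(v_1-v_2)^\top x$, this variable equals

$$
\max(G_1',G_2'-t)\ \text{ if }t\ge0,\qquad\max(G_1'+t,G_2')\ \text{ if }t<0.
$$

Let $q_-(t)$ and $q_+(t)$ be its $\alpha/2$ and $1-\alpha/2$ quantiles, and put $\bar z=q_+(0)$. Both are continuous in $t$, and $q_-$ is nonincreasing on $[0,\infty)$. Moreover,

$$
-z\le q_-(t)\le q_+(t)\le\bar z,\qquad q_+(t)-q_-(t)\le2z.\tag{10}
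$$

The first bounds follow by comparison with $G_1'$, $G_2'$ and $\max(G_1',G_2')$. The last follows from Step 1 in the proof of Theorem 3.3.

Put $V=G_2-G_1$. Under $P_{n,h}$, we have $\sqrt m(f_n-f_\star)\overset d\to\lambda(G+h)$, jointly with (2). By the extended continuous mapping theorem, the upper limit of the coverage is at most $P(\mathcal C)$, where

$$
\mathcal C=\big\{q_-(\lambda(T-V))\le R(h)\le q_+(\lambda(T-V))\big\}.
$$

On $\{V>T\}$ we have $G_1\le R(h)=G_2-T$. So (10) gives

$$
P(\mathcal C,\,V>T)\le\pi_T:=P(G_1\le\bar z,\ G_2\ge T-z).\tag{11}
$$

*Step 2: the loss of coverage on $\{V\le T\}$.* Define $A(x)=z+q_-(\lambda(T-x)_+)$. This function is continuous and nondecreasing, with values in $[0,z+\bar z]$. On $\{V\le T\}$ we have $R(h)=G_1$, so by (10) the event $\mathcal C$ implies $|G_1-A(V)|\le z$.

By (9), $G_1=\tau N_1-\kappa V$, where $\kappa=\kappa_1/(\kappa_1-\kappa_2)>0$ and $N_1$ is independent of $V$. Put $p(y)=P(|\tau N_1-y|\le z)$. Then

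$$
P(\mathcal C,\,V\le T)\le\mathbb E\,p(\kappa V+A(V)),\qquad\mathbb E\,p(\kappa V)=1-\alpha.
$$

We have $p(y)=\int_0^\infty\mathbf 1\{|y|\le r\}(-p'(r))\,dr$, and $-p'>0$ on $(0,\infty)$.

Fix $d\ge1$, to be chosen below, and let $T>d$. Put $\Delta=A(d)-A(0)$ and $r_*=\kappa d+z+\bar z$. Since $A$ is nondecreasing, the set

$$
\{\kappa x:\ |\kappa x+A(x)|\le r\}
$$

is an interval of length at most $2r$. For $r\ge r_*$ it contains $[0,\kappa d]$, so its length is at most $2r-\Delta$.

Among intervals of a given length, the centered one has the greatest probability under the law of $\kappa V$. Use the shorter length for $r\in[r_*,r_*+1]$ and the length $2r$ for all other $r$. Integrating against $-p'$ gives

$$
P(\mathcal C,\,V\le T)\le1-\alpha-c_d\,\Delta,\tag{12}
$$

where $c_d>0$ does not depend on $T$.

*Step 3: the loss exceeds $\pi_T$.* Let $t_1=\lambda(T-d)$, $t_2=\lambda T$, and $y=q_-(t_2)\in[-z,\bar z]$. Then $q_-(t_1)=y+\Delta$. The distribution functions

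$$
F_t(x)=P(G_1\le x,\ G_2\le x+t)
$$

have a common Lipschitz constant $M$. Since $F_{t_1}(y+\Delta)=\alpha/2=F_{t_2}(y)$,

$$
M\Delta\ge F_{t_2}(y)-F_{t_1}(y)=P(G_1\le y,\ y+t_1<G_2\le y+t_2).\tag{13}
$$

Equip $\mathbb R^2$ with the Mahalanobis norm of $(G_1,G_2)$. Let $x^*$ be the point of least norm in $\{x_1\le0,\ x_2\ge1\}$, and let $\rho>0$ be its norm. By scaling, $x_2^*=1$.

The region in (11) is convex and lies at distance at least $\rho T-C_1$ from the origin. The region in (13) contains the square

$$
t_1x^*+(y,y)+[-\lambda,0]\times(0,\lambda].
$$

Because $\lambda\le1$, the points of this square have norm at most $\rho(T-d)+C_2$. The constants $C_1$ and $C_2$ depend on neither $T$ nor $d$. For large $T$ and some constant $c'>0$, we thus have

$$
\pi_T\le e^{-(\rho T-C_1)^2/2},\qquad\Delta\ge c'e^{-(\rho T-\rho d+C_2)^2/2}.
$$

Choose $d$ with $\rho d>C_1+C_2$. Then $\pi_T/\Delta\to0$ as $T\to\infty$. By (11) and (12), $P(\mathcal C)<1-\alpha$ for large $T$. $\square$

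*Proof of Corollary 4.2.* Sufficiency is the argument of Fang and Santos (2019). If $\psi$ is convex, then $\phi$ is subadditive, so $R(h)\le\phi(G)$. No piece is constant, so $R(h)$ has no atoms. The limiting coverage is then $P(R(h)\le q_{1-\alpha})\ge1-\alpha$.

For necessity, consider the finitely many distinct hyperplanes in $\Delta_K$ on which two pieces agree. If $\psi$ is not convex, it is not convex along some interior segment. After a small perturbation, the segment crosses these hyperplanes one at a time, and $\psi$ is still not convex along it. At some crossing, the slope along the segment decreases. Near that point, $\psi$ is the minimum of two distinct pieces, and Theorem 4.1(a) applies. $\square$

*Proof of Theorem 4.3.* Put points 1 and 2 at cost $1$ from each other, and points 3 and 4 at cost $0$. Give the two pairs different labels, so that the cost between the pairs is infinite. Take $l=(0,1,0,g)$ with $0<g<1$, and take $\varepsilon=\frac12$. Then

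$$
\psi(f)=\min(f_1,\tfrac12)+gf_3.
$$

For $0<\eta<\frac14$ and $T>0$, let

$$
f_\star=(\tfrac12,\ \eta,\ \tfrac12-2\eta,\ \eta),\qquad f^{(n)}=f_\star+\frac{T}{\sqrt n}(1,-1,0,0),\qquad\delta=\psi(f_\star).
$$

For large $n$, we have $f^{(n)}\in\Delta_4$ and $\psi(f^{(n)})=\delta$.

Let $(Z_1,\dots,Z_4)$ be the coordinates of $G$. Then $G_1=Z_1+gZ_3$ and $G_2=gZ_3$. The rejection probability converges to $P(\min(G_1+T,G_2)>q_{1-\alpha})$. As $T\to\infty$, this tends to $P(G_2>q_{1-\alpha})$.

As $\eta\to0$, the pair $(G_1,G_2)$ converges in law to $((1-g)Z,-gZ)$, where $Z\sim N(0,\frac14)$. So $q_{1-\alpha}$ converges to the number $q<0$ defined by

$$
P\Big(\frac q{1-g}<Z<-\frac qg\Big)=\alpha,
$$

and

$$
P(G_2>q_{1-\alpha})\to P\Big(Z<-\frac qg\Big)=\alpha+P\Big(Z\le\frac q{1-g}\Big).
$$

Since $P(0<Z<-q/g)\le\alpha<\frac12$, we have $q=O(g)$. The right side therefore tends to $\alpha+\frac12$ as $g\to0$. Choose $g$ small, then $\eta$ small, then $T$ large. $\square$

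*Proof of Theorem 4.4.*

*Coverage.* By compactness, it suffices to consider subsequences of distributions $f^{(n)}\to f_\star\in\mathcal F$. By Proposition 2.1, at most two pieces $v_1,v_2$ are active at $f_\star$. Take $v_1=v_2$ if there is only one. Passing to a further subsequence and relabeling, assume that $v_1$ is active at $f^{(n)}$ and that

$$
\sqrt n\,(v_2-v_1)^\top f^{(n)}\to t\in[0,\infty].
$$

With probability tending to one, no other piece is active at $f_n$. Hence

$$
R_n=\sqrt n\{\psi(f_n)-\psi(f^{(n)})\}\overset d\to\min(G_1,G_2+t).
$$

We have $v_1^\top f_n-\psi(f_n)=O_p(n^{-1/2})$, and the same holds for $v_2$ if $t<\infty$. These pieces are therefore retained with probability tending to one. So $\hat\sigma_n\ge\sigma-o_p(1)$, where $\sigma=\max(\sigma_1,\sigma_2)$ if $t<\infty$, and $\sigma=\sigma_1$ if $t=\infty$.

Suppose $\sigma>0$. If $t=\infty$ or $v_1=v_2$, the limit is $N(0,\sigma^2)$. Otherwise Lemma A.1 applies. In both cases, the two-sided coverage has lower limit at least $1-\alpha$. The one-sided claim follows from $\min(G_1,G_2+t)\le G_1$ and $\sigma_1\le\sigma$.

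If $\sigma=0$, the relevant pieces are constant vectors. Then $R_n=0$ with probability tending to one, and both intervals cover.

*Length.* At a fixed $f_\star$, exactly the active pieces are retained with probability tending to one. Hence $\hat\sigma_n\to L$ in probability.

For the converse, assume $L>0$. Fix $w<w''<w'$, and construct $h_1,\dots,h_J$ as in the proof of Lemma 3.2. Let $E_{n,j}$ be the event that the interval has length at most $w''/\sqrt n$ and contains $\psi(f_\star+h_j/\sqrt n)$. For large $n$, these events are disjoint. By honesty and contiguity,

$$
\liminf_nP_{n,h_j}(E_{n,j})\ge1-\alpha.
$$

The multinomial model is locally asymptotically normal, and its Fisher norm $(\sum_kh_k^2/f_{\star,k})^{1/2}$ equals $|h|$. So, under $P_{n,h_1}$, the likelihood ratios $\Lambda_{n,j}=dP_{n,h_j}/dP_{n,h_1}$ converge jointly in law to $e^{t_jN-t_j^2/2}$. They and their limits are nonnegative with mean one, so they are uniformly integrable. Using (5),

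$$
J(1-\alpha)\le\lim_n\mathbb E_{n,h_1}\max_j\Lambda_{n,j}\le1+(J-1)\Big\{2\Phi\Big(\frac{w'}{2L'}\Big)-1\Big\}.
$$

Divide by $J$, and let $J\to\infty$, $w'\downarrow w$ and $L'\uparrow L$. This gives $w\ge2zL$. $\square$
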